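\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{Optimal Normal Approximation in Proximal Causal Inference without Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhang, Li, Miao and Tchetgen Tchetgen (2023) constructed an estimator of a counterfactual mean that is asymptotically normal at each fixed law, even when the confounding bridge functions are not unique. We determine how accurate such a normal approximation can be, uniformly over the model. Let $s>1/2$ be the smoothness of the treatment bridge divided by its dimension. Under their representer condition, we construct a studentized estimator whose Kolmogorov distance from the standard normal is $O(n^{-(4s-1)/(8s+2)})$. We also prove that no estimator with a standard error of order $n^{-1/2}$ has a faster rate. Under a weaker representer condition of order $\beta\in(0,1]$, the optimal rate is $n^{-\beta(4s-1)/(8s+2\beta)}$. The upper and lower bounds agree up to constants. At the cost of an arbitrarily slowly growing factor in the rate, the estimator is also asymptotically linear with the doubly robust influence function.
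\end{abstract}

\section{Introduction}
When a confounder is missing from an observational study, a causal effect can sometimes be recovered from two proxies for it (Miao et al., 2018; Cui et al., 2024). The effect is then a functional of bridge functions, which solve integral equations. These equations typically have many solutions when the proxies are richer than the confounder. Building on Santos (2011) and Li et al.\ (2023), Zhang et al.\ (2023) showed that a de-biased estimator remains asymptotically normal in that case, provided the treatment bridge is the conditional expectation of a smooth representer. Their theorem concerns one law at a time and gives no rate. Its conditions require the ratio $s$ of smoothness to dimension to exceed one.

Uniformity matters here, because a law with many solutions is close to laws whose solutions are unique but very different from one another. Smucler et al.\ (2025) show that Wald intervals are not uniformly valid under arbitrary ill-posedness. Graham and Rotnitzky (2026) show that a uniformly bounded source condition restores pathwise differentiability. Sufficient conditions for asymptotic normality are given by Bennett et al.\ (2022, 2023), Ghassami et al.\ (2025) and Shen et al.\ (2026).

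The closest quantitative results that we know combine nuisance rates with a finite-sample theorem for de-biased estimators, such as that of Chernozhukov et al.\ (2023). Under a representer condition, Bennett et al.\ (2023) bound the bias by $r_n^{3/2}$, where $r_n$ is the critical radius of the function classes. A bound on the normal approximation obtained in this way is no smaller than $\sqrt n\,r_n^{3/2}$. This is $n^{-(s-1)/(4s+2)}$ for classes of smoothness ratio $s$, and it is $n^{-1/4}$ even for parametric classes.

We show that the optimal rate is $n^{-(4s-1)/(8s+2)}$ for every $s>1/2$. At $s=2$, for example, $n^{-1/10}$ improves to $n^{-7/18}$. The classical Berry--Esseen rate $n^{-1/2}$ is approached as $s\to\infty$, and is unattainable at any finite $s$. We also find the optimal rate under weaker representer conditions. We do not assume that the conditional expectation operator preserves smoothness.

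Several of our tools are borrowed. Worst-case coverage error is the criterion of Hall and Jing (1995) and Calonico et al.\ (2022). We fit the two bridges on separate samples, as in Newey and Robins (2018). Each fit applies averaged primal--dual stochastic approximation (Polyak and Juditsky, 1992; Sutton et al., 2009) to an adversarial criterion like that of Dikkala et al.\ (2020). Refitting with geometrically increasing penalties resembles the recursive regularization of Allen-Zhu (2018). Its main purpose here is different: it weakens the dependence between the bias and the standard error. Our lower bound uses the random perturbations familiar from quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2009), at the scale that also governs many weak instruments (Mikusheva and Sun, 2022). It takes a mixed difference of four hypotheses in order to detect an error much smaller than the standard error.

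Section~\ref{sec:id} describes the model and states the lower bound. Section~\ref{sec:est} constructs the estimator and states the main theorem. Section~\ref{sec:disc} discusses what remains open. The longer proofs are in the Appendix.

\section{Identification}\label{sec:id}
We observe $n$ independent copies of $O=(Y,W,Z,A,X)$. Here $Y$ is the outcome, $A$ is a binary treatment, $X$ is a vector of covariates, and $W,Z$ are proxies for an unmeasured confounder $U$. Fix a treatment level $a$ and write
\[
I_a=\mathbf 1(A=a),\qquad \|f\|_a^2=\E(I_af^2),\qquad Th=\E\{h(W,X)\mid Z,A=a,X\}.
\]
An outcome bridge is a solution of
\begin{equation}\label{eq:bridge}
Th=\E(Y\mid Z,A=a,X).
\end{equation}
The proximal causal model consists of consistency, $Y=Y(A)$; latent unconfoundedness, $(Z,A)\perp(Y(a'),W)\mid U,X$ for $a'=0,1$; positivity, $0<P(A=1\mid U,X)<1$; and completeness, meaning that $\E\{f(U,A,X)\mid Z,A,X\}=0$ implies $f=0$. In this model every outcome bridge satisfies $\E\{Y(a)\}=\E\{h(W,X)\}$ (Miao et al., 2018). Our assumptions concern only the law of $O$.

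Let $\HH$ be a known separable reproducing kernel Hilbert space of functions of $(w,x)$. We assume that it contains the constants and that its kernel is measurable and bounded by one. Let $\chi_1,\chi_2,\ldots$ be known functions of $(z,x)$ with $\sum_{j\le l}\chi_j^2\le C_\chi l$ for every $l$. Fix $s>1/2$, $\beta\in[0,1]$ and $M\ge1$.

\begin{assumption}[Outcome]\label{as:y}
$|Y|\le M$ and $\Var(Y\mid W,Z,A=a,X)\ge1/M$.
\end{assumption}

\begin{assumption}[Outcome bridge]\label{as:h}
Equation \eqref{eq:bridge} has a solution in $\HH$. The solution $h_0$ of least norm satisfies $\|h_0\|_\HH\le M$.
\end{assumption}

\begin{assumption}[Representer of order $\beta$]\label{as:q}
There is a treatment bridge $q_0(Z,X)$, in the sense that $\E(I_aq_0h)=\E(h)$ for all $h\in\HH$. For every $\rho\in(0,1]$, some $g_\rho\in\HH$ satisfies
\[
\|g_\rho\|_\HH\le M\rho^{\beta-1},\qquad \|q_0-Tg_\rho\|_a\le M\rho^\beta .
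\]
\end{assumption}

\begin{assumption}[Smoothness]\label{as:s}
The span of the $\chi_j$ is dense under $\|\cdot\|_a$ among square-integrable functions of $(Z,X)$. For every $l$, the eigenvalues of $\{\E(I_a\chi_i\chi_j)\}_{i,j\le l}$ lie in $[1/M,M]$. Moreover, $|q_0|\le M$ and $q_0=\sum_jb_j\chi_j$, where $\sum_{j>l}b_j^2\le M^2l^{-2s}$ for every $l\ge1$.
\end{assumption}

Let $\PP$ be the set of laws satisfying Assumptions~\ref{as:y}--\ref{as:s}, and let $\mu_a=\E(h_0)$.

To compare with Zhang et al.\ (2023), take scalar proxies, $d$ covariates and a wavelet basis, and let their function class be a H\"older ball of order $\alpha>(d+1)/2$. We may then take for $\HH$ a Sobolev space of any order strictly between $(d+1)/2$ and $\alpha$. Their Assumption 10(i) gives $q_0=Tg_0$ with $g_0$ in the ball, which is the case $\beta=1$. Their Assumption 8(ii) requires $Th$ to be smooth for every $h$ in the ball. We require this only of $q_0$, with $s=\alpha/(d+1)$. Their Assumption 10(ii) forces $s>1$. The variance bound in Assumption~\ref{as:y} is additional, and keeps the standard error from degenerating.

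\begin{proposition}\label{prop:id}
For $P\in\PP$, $h\in\HH$ and any $q(Z,X)$ with $\|q\|_a<\infty$,
\[
\E\{h+I_aq(Y-h)\}-\mu_a=\E\{I_a(q_0-q)(h-h_0)\}.
\]
In particular, all solutions of \eqref{eq:bridge} in $\HH$ have mean $\mu_a$.
\end{proposition}
\begin{proof}
Assumption~\ref{as:q} gives $\E(h)-\mu_a=\E\{I_aq_0(h-h_0)\}$, which vanishes if $Th=Th_0$. Equation \eqref{eq:bridge} gives $\E\{I_aq(Y-h)\}=-\E\{I_aq(h-h_0)\}$. Add the two identities.
\end{proof}

For an estimator $\widehat\mu$ with standard error $\se>0$, define
\[
\Delta_n(\widehat\mu,\se)=\sup_{P\in\PP}\ \sup_{t\in\mathbb R}
\left|P\left(\frac{\widehat\mu-\mu_a}{\se}\le t\right)-\Phi(t)\right|,
\qquad
\delta_n=n^{-\beta(4s-1)/(8s+2\beta)} .
\]
Thus $\Delta_n$ is the largest coverage error of a one-sided Wald interval, over all laws and levels. One can make it small by adding a large Gaussian variable to the estimator, so a lower bound must restrict the size of $\se$.

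\begin{theorem}\label{thm:lower}
Let $(\chi_j)$ be an orthonormal boundary-corrected wavelet basis on $[0,1]^{d+1}$ (Cohen et al., 1993), of regularity above $s(d+1)$ and ordered by resolution. Suppose that $\HH$ contains a nonconstant function of $w$ alone and that $M$ is sufficiently large. For every $M'>0$ there is $c>0$ such that, for all large $n$, every pair $(\widehat\mu,\se)$ with
\begin{equation}\label{eq:length}
\inf_{P\in\PP}P(\se\le M'n^{-1/2})\ge1/2
\end{equation}
satisfies $\Delta_n(\widehat\mu,\se)\ge c\,\delta_n$. This remains true when $\PP$ is restricted to laws generated by the proximal causal model.
\end{theorem}

At $\beta=0$ the lower bound is a constant, so smoothness of the bridges alone does not permit a uniform normal approximation. From now on, $\beta>0$.

\section{Estimation Strategy}\label{sec:est}
Choose $L\ge2$ and reserve $N=\lfloor n/L\rfloor$ observations for fitting the bridges. Set
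\[
k=\lceil N^{2\beta/(4s+\beta)}\rceil,\qquad \lambda^2=L\sqrt k/N,\qquad u=N^{-\beta/(1+\beta)} .
\]
Throughout this section, $C$, $L_0$ and $n_0$ depend only on $(s,\beta,M,C_\chi)$. All bounds hold for $P\in\PP$, $n\ge n_0$ and $L_0\le L\le\log n$. Unmarked norms are $\ell^2$ norms or operator norms.

\subsection{Estimation of a solution}
Let $F=F(W,X)\in\ell^2$ list an orthonormal basis of $\HH$. Then $\|F\|\le1$ and $h_0=F^\top\theta_0$ with $\|\theta_0\|\le M$. Define $G\in\ell^2$ by
\[
G_j=I_aw_j\chi_j(Z,X),\qquad w_j=\min\{1,(k/j)^{(2s+1)/4}\}.
\]
Let $D$ be the projection onto the coordinates $j>k$, and put
\[
B=\E(GF^\top),\qquad \Omega=\E(GG^\top)+D,\qquad \widetilde B=\Omega^{-1/2}B .
\]

Let $\rho_r=2^r\lambda$, and let $K$ be the least integer with $\rho_{K+1}\ge N^{-1/(2+2\beta)}\log^2N$. From the reserved observations, form disjoint blocks $r=1,\ldots,K+1$ of sizes $2m_r$, where $m_r=\lfloor N/(4r^2)\rfloor$. Put $\eta_r=r^2/m_r$.

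A \emph{run} on block $r$ takes as inputs $\theta\in\ell^2$ and $\iota\in\{0,1\}$. It starts at $\x_0=\y_0=0$ and uses the $t$th observation of the block to compute
\begin{equation}\label{eq:run}
\begin{aligned}
\x_t&=(1-\eta_r)\x_{t-1}+\eta_r\rho_r^{-2}F_t(G_t^\top\y_{t-1}-\iota),\\
\y_t&=(\Id-\eta_rD)\y_{t-1}+\eta_rG_t\{(1-\iota)Y_t-F_t^\top(\theta+\x_{t-1})-G_t^\top\y_{t-1}\}.
\end{aligned}
\end{equation}
Its output $(\bar\x,\bar\y)$ is the average of $(\x_t,\y_t)$ over $m_r\le t<2m_r$. The iterates are finite combinations of the vectors $F_i$, $G_i$ and $DG_i$, so only their inner products are needed.

Start from $\widehat\theta_0=0$. For $r=1,\ldots,K$, perform a run on block $r$ with $(\theta,\iota)=(\widehat\theta_{r-1},0)$, and set $\widehat\theta_r=\widehat\theta_{r-1}+\bar\x$. This approximately minimizes
\[
\theta'\mapsto\|\widetilde B(\theta'-\theta_0)\|^2+\rho_r^2\|\theta'-\widehat\theta_{r-1}\|^2 .
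\]
Finally, let $\widehat\theta=\widehat\theta_K$ and $\widehat h=F^\top\widehat\theta$.

\begin{proposition}\label{prop:h}
We have $\|\E\widehat\theta\|\le C$, $\|\Cov\widehat\theta\|\le C/L^2$ and $\E\|\widehat\theta\|^2\le C\sqrt k$. If $L\to\infty$, then $\E\|\widehat h-h_0\|_{L_2(P)}^2\to0$ at every $P\in\PP$.
\end{proposition}

\subsection{Estimation of the treatment bridge}
We have $I_aq_0=G^\top\vartheta_0$, where $\vartheta_0=(b_j/w_j)_j$. Perform a run on block $K+1$ with $(\theta,\iota)=(0,1)$, and set $\widehat\vartheta=\bar\y$. This estimator is independent of $\widehat\theta$.

\begin{proposition}\label{prop:q}
We have $\|\Cov\widehat\vartheta\|\le Cu$ and $\E\|\widehat\vartheta-\vartheta_0\|^2\le C(\log N)^C(u+ku^2)$.
\end{proposition}

\subsection{A studentized de-biased estimator}
Define
\[
H_{\theta,\vartheta}(O)=F^\top\theta+G^\top\vartheta\,(Y-F^\top\theta).
\]
Let $\widehat\mu_a$ and $\widehat\sigma^2$ be the empirical mean and variance of $H_{\widehat\theta,\widehat\vartheta}$ over the remaining $n-N$ observations. Put $\se=\widehat\sigma/\sqrt{n-N}$, with $\se=n^{-1/2}$ if $\widehat\sigma=0$.

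By Proposition~\ref{prop:id}, the bias of $\widehat\mu_a$ given the reserved observations is
\[
R=(\vartheta_0-\widehat\vartheta)^\top B(\widehat\theta-\theta_0).
\]
The usual argument bounds the effect of this bias by $\sqrt n\,\E|R|$. We use its signed mean and its second moment instead. The difficulty is that the statistic divides $R$ by a standard deviation that depends on $\widehat h$, and $\widehat h$ fluctuates in weakly identified directions. The later runs address this. They remove earlier noise from the directions that affect $R$ most, and add little noise to the directions that affect the standard deviation most.

Let $\sigma(\theta,\vartheta)$ be the standard deviation of $H_{\theta,\vartheta}(O)$. Put $\sigma_0=1/(2\sqrt M)$ and $\omega(\theta,\vartheta)=1/\max\{\sigma(\theta,\vartheta),\sigma_0\}$.

\begin{lemma}\label{lem:R}
We have $n\E R^2\le CL^2\delta_N$ and $\sqrt n\,|\E\{R\,\omega(\widehat\theta,\widehat\vartheta)\}|\le CL^2\delta_N$.
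\end{lemma}

\begin{theorem}\label{thm:main}
Let $s>1/2$ and $0<\beta\le1$. Suppose that $n\ge n_0$ and $L_0\le L\le\log n$.
\begin{enumerate}
\item[(i)] The estimator satisfies
\[
\Delta_n(\widehat\mu_a,\se)\le CL^3\,n^{-\beta(4s-1)/(8s+2\beta)},
\qquad \sup_{P\in\PP}n\E(\se^2)\le C .
\]
\item[(ii)] If $L\to\infty$, however slowly, then at every $P\in\PP$,
\[
\sqrt n(\widehat\mu_a-\mu_a)=\frac1{\sqrt n}\sum_{i=1}^n\phi(O_i)+o_p(1),
\qquad \phi=h_0-\mu_a+I_aq_0(Y-h_0),
\]
and $n\,\se^2\to\E(\phi^2)$ in probability.
\end{enumerate}
\end{theorem}

Part (i) and Markov's inequality give \eqref{eq:length} with $M'=\sqrt{2C}$. For fixed $L$, the estimator therefore attains the lower bound of Theorem~\ref{thm:lower} up to a constant. Part (ii) recovers the conclusion of Zhang et al.\ (2023), with the outcome bridge selected by its norm in $\HH$.

\section{Discussion}\label{sec:disc}
Theorems~\ref{thm:lower} and~\ref{thm:main} give the exact order of the best uniform normal approximation when the bridges need not be unique. The least favorable laws approach a law with many outcome bridges, and the data do not reveal which of two bridges is correct.

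Our tuning uses $s$ and $\beta$, and we have not studied adaptation to them or the ranges $s\le1/2$ and $\beta>1$. The upper bound also controls two-sided coverage, but the lower bound does not exclude a faster rate for symmetric intervals. We make no claim that $\E(\phi^2)$ is the smallest attainable variance.

\appendix
\section{Lemmas and Proofs}

\subsection{Preliminaries}
Until Section~\ref{sec:lower}, $n$ is large and constants do not depend on $L$. The symbol $\ell$ stands for a factor $C(\log N)^C$ that may change from line to line. We write $f\ll g$ if $f\le CN^{-c}g$ for some $c>0$. Comparing exponents, and using $s>1/2$ and $0<\beta\le1$, gives
\begin{equation}\label{eq:rates}
\begin{gathered}
1\ll k,\qquad N^{-1}\le u^2,\qquad k^{3/2}u^2\ll1,\qquad \sqrt k\,u\le C\delta_N\ll1,\\
k^{-s}\le\lambda^\beta,\qquad \sqrt N\lambda^{1+\beta}\le CL\delta_N .
\end{gathered}
\end{equation}
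Since $\lambda\ll N^{-1/(2+2\beta)}$, we also have
\begin{equation}\label{eq:steps}
K\asymp\log N,\qquad \eta_r\asymp r^4/N,\qquad
N^{-1}\le\rho_{K+1}^{2\beta}\le\ell u,\qquad \eta_{K+1}\rho_{K+1}^{-2}\le Cu .
\end{equation}
In particular, every $\rho_r$ lies in $[\lambda,1]$, and $\sum_{r\le K+1}\eta_r(\rho_r^{-2}+k)\ll1$.

The exponent in $w_j$ lies strictly between $1/2$ and $s$. Summing over dyadic ranges of $j$ therefore gives $\|G\|^2\le Ck$ and $\|D\vartheta_0\|\le Ck^{-s}$. Assumption~\ref{as:s} also gives
\[
\|\vartheta_0\|\le C,\qquad \|\E(GG^\top)\|\le M,\qquad \|B\|\le\sqrt M,\qquad
M^{-1}\Id\preceq\Omega\preceq(M+1)\Id .
\]
The two bridge equations imply $\E(GY)=B\theta_0$ and $\E F=B^\top\vartheta_0$.

Put $v=\Omega^{1/2}\vartheta_0$, and identify $g_\rho$ with its coefficient vector. Since
\[
\Omega\vartheta_0=Bg_\rho+\E\{G(q_0-Tg_\rho)\}+D\vartheta_0,
\]
we have, for $\lambda\le\rho\le1$,
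\begin{equation}\label{eq:source}
\|v-\widetilde Bg_\rho\|\le C\rho^\beta,\qquad \|g_\rho\|\le M\rho^{\beta-1}.
\end{equation}
The operators $Q_r^0=\rho_r^2(\widetilde B\widetilde B^\top+\rho_r^2)^{-1}$ are commuting self-adjoint contractions, and $\|Q_r^0\widetilde B\|\le\rho_r$. Hence
\begin{equation}\label{eq:Qv}
\|Q_r^0v\|\le C\rho_r^\beta .
\end{equation}

Say that a random vector $\xi$ has \emph{size} $(\pi,\tau)$ if $\E(\xi\xi^\top)\preceq\Gamma_1+\Gamma_2$ for positive semidefinite operators with
\[
\|\Gamma_1\|\le\pi,\qquad \tr\Gamma_1\le k\pi,\qquad \tr\Gamma_2\le\tau .
\]
Then $\|\E(\xi\xi^\top)\|\le\pi+\tau$ and $\E\|\xi\|^2\le k\pi+\tau$. A deterministic linear map multiplies the size by at most its squared norm. Sizes add over martingale differences, and they add up to a factor of two over any two vectors.

\subsection{A single run}
Fix a block and suppress the index $r$. With $\z_t=(\rho\x_t,\y_t)$, recursion \eqref{eq:run} becomes
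\[
\z_t=\z_{t-1}-\eta J(\z_{t-1}-\z^*)+\eta\zeta_t,
\]
where
\[
J=\begin{pmatrix}\Id&-B^\top/\rho\\ B/\rho&\Omega\end{pmatrix},\qquad
\z^*=(\rho\x^*,\y^*)=J^{-1}\begin{pmatrix}-\iota\,\E F/\rho\\ B\{(1-\iota)\theta_0-\theta\}\end{pmatrix}.
\]
The $\zeta_t$ are martingale differences, also conditionally on earlier blocks.

We have $\z^\top J\z\ge\|\z\|^2/M$, so $J$ is invertible and $\|J^{-1}\|\le M$. The second row of $J$ then shows that, for any $\z=(\rho\x,\y)$,
\begin{equation}\label{eq:J}
\rho\|\x\|+\|\y\|+\|\widetilde B\x\|\le C\|J\z\| .
\end{equation}
Since $\|J\|\le C/\rho$ and $\eta/\rho^2\ll1$, the operator $S=\Id-\eta J$ satisfies $\|S\|^2\le1-\eta/M$. Solving the recursion gives
\begin{equation}\label{eq:iter}
\z_t=(\Id-S^t)\z^*+\eta\sum_{i\le t}S^{t-i}\zeta_i .
\end{equation}
Thus $\bar\z=(\Id-\bar S)\z^*+\bar\zeta$, where $\bar S=m^{-1}\sum_{t=m}^{2m-1}S^t$ and $\bar\zeta$ is the averaged noise term. Because $\eta J=\Id-S$ and $\eta m=r^2$, telescoping yields
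\begin{equation}\label{eq:avg}
\|J\bar S\|\le2e^{-r^2/(2M)},\qquad
J\bar\zeta=\frac1m\sum_{i<2m}\{S^{(m-i)_+}-S^{2m-i}\}\zeta_i .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $p_t=1+\|\E\{(\theta+\x_t)(\theta+\x_t)^\top\}\|$ and $\psi_t=\E\|\y_t-\iota\vartheta_0\|^2$. Then $\zeta_{t+1}$ has size
\[
C\bigl(p_t,\ \iota\rho^{-2}+(\rho^{-2}+k)\psi_t\bigr).
\]
\end{lemma}
\begin{proof}
The quantities $p_t$ and $\psi_t$ are finite because the iterates are bounded for each $n$. Conditional centering decreases the second moment operator, so it suffices to treat the uncentered increment. The new observation is independent of $(\theta,\x_t,\y_t)$.

The first component, $\rho^{-1}F(G^\top\y_t-\iota)$, has mean squared norm at most $C\rho^{-2}(\iota+\psi_t)$. The second component is
\[
G\{(1-\iota)Y-\iota q_0-F^\top(\theta+\x_t)\}-GG^\top(\y_t-\iota\vartheta_0).
\]
Given the new observation, the expression in braces has second moment at most $Cp_t$. The first term therefore has second moment operator at most $Cp_t\E(GG^\top)$, and so has size $(Cp_t,0)$. The last term has mean squared norm at most $Ck\psi_t$.
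\end{proof}

\subsection{Proof of Proposition~\ref{prop:h}}
\emph{The mean recursion.} Let $e_r=\widehat\theta_r-\theta_0$. In run $r\le K$, the fixed point satisfies
\[
e_{r-1}+\x^*=\rho_r^2(\widetilde B^\top\widetilde B+\rho_r^2)^{-1}e_{r-1},\qquad
-\Omega^{1/2}\y^*=\widetilde B(e_{r-1}+\x^*)=Q_r^0\widetilde Be_{r-1}.
\]
Hence $\|\z^*\|\le C\rho_r\|e_{r-1}\|$. By its definition, $\z^*$ is also the image of $\widetilde Be_{r-1}$ under a linear map of norm at most $C$. Apply \eqref{eq:J} and \eqref{eq:avg} to $\bar S\z^*$, using these two facts in turn. We obtain deterministic operators $V_r,Q_r$ such that
\begin{equation}\label{eq:stage}
e_r=V_re_{r-1}+\xi_r,\qquad \widetilde BV_r=Q_r\widetilde B,\qquad
\|V_r\|\le1+\varepsilon_r,\qquad \|Q_r-Q_r^0\|\le\varepsilon_r .
\end{equation}
Here $\varepsilon_r=Ce^{-r^2/(2M)}$, and $\rho_r\xi_r$ is the first component of $\bar\zeta$. The same argument gives $\|\widetilde BV_1e_0\|\le C\lambda$. The $\xi_r$ are martingale differences across blocks. Products of consecutive $V_r$, or of consecutive $Q_r$, have norm at most $\prod_r(1+\varepsilon_r)\le C$.

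\emph{The noise.} Let $p$ be the maximum of $p_t$ over the first $K$ runs, and let $\psi^{(r)}$ be the maximum of $\psi_t$ over the first $r$ runs. Define
\[
\pi_r=\eta_rp,\qquad \tau_r=\eta_r(\rho_r^{-2}+k)\psi^{(r)},\qquad \gamma_r=\pi_r+\tau_r .
\]
We have $\eta^2\sum_{j\ge0}\|S\|^{2j}\le M\eta$ and $1/m\le\eta$. Lemma~\ref{lem:noise}, with \eqref{eq:J} and \eqref{eq:avg}, therefore shows that the noise term in \eqref{eq:iter}, $\rho_r\xi_r$ and $\widetilde B\xi_r$ all have size $C(\pi_r,\tau_r)$.

By \eqref{eq:stage}, $\widetilde Be_r$ has size
\begin{equation}\label{eq:weak}
C\Bigl(\sum_{i\le r}\pi_i,\ \lambda^2+\sum_{i\le r}\tau_i\Bigr),\qquad r\ge1 .
\end{equation}
By \eqref{eq:iter}, so does every iterate $\z_t$ of run $r$. For $r=1$ this uses $\|\z^*\|\le C\lambda$. Also, $\|\E(e_re_r^\top)\|\le C(1+\sum_{i\le r}\gamma_i/\rho_i^2)$. Consequently,
\begin{equation}\label{eq:loop}
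\psi^{(r)}\le C\Bigl\{\lambda^2+\sum_{i\le r}(k\pi_i+\tau_i)\Bigr\},\qquad
p\le C\Bigl(1+\lambda^{-2}\sum_{i\le K}\gamma_i\Bigr).
\end{equation}

Since $\sum_i\eta_i(\rho_i^{-2}+k)\ll1$, the terms $\tau_i$ in the first inequality can be absorbed into its left side. As $\lambda^2\le k/N$ and $p\ge1$, this gives $\psi^{(r)}\le Cr^5kp/N$. Therefore
\begin{equation}\label{eq:gamma}
\gamma_r\le Cp\,r^9\left(\frac1N+\frac{k^2}{N^2}+\frac{k}{N^2\rho_r^2}\right).
\end{equation}
The last term in parentheses equals $4^{-r}\lambda^2/L^2$. The other two are $\ll\lambda^2/L^2$ by \eqref{eq:rates}. Thus $\sum_r\gamma_r\le Cp\lambda^2/L^2$, and \eqref{eq:loop} gives $p\le C+Cp/L^2$. Choose $L_0$ so that $C/L_0^2\le1/2$. Then
\begin{equation}\label{eq:sums}
p\le C,\qquad \sum_{r\le K}\gamma_r\le C\lambda^2/L^2,\qquad \sum_{r\le K}\pi_r\le\ell/N .
\end{equation}
Now \eqref{eq:stage} gives $\|\E\widehat\theta\|\le C$, together with
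\[
\|\Cov\widehat\theta\|\le C\sum_r\frac{\gamma_r}{\rho_r^2}\le\frac C{L^2},\qquad
\E\|\widehat\theta\|^2\le C+C\sum_r\frac{k\pi_r+\tau_r}{\rho_r^2}\le C\sqrt k .
\]

\emph{Consistency.} Fix $P$. By the density in Assumption~\ref{as:s}, the null space of $B$ is $\mathcal N=\{\theta:T(F^\top\theta)=0\}$ for every $n$. Taking expectations in \eqref{eq:run} shows that $\E\widehat\theta\in\mathcal N^\perp$. Also $\theta_0\in\mathcal N^\perp$, because it has least norm.

The vectors $\E e_K$ are bounded, and $\|B\E e_K\|\le C\lambda$. Since $w_j=1$ eventually for each fixed $j$, it follows that $\E(I_a\chi_jF^\top)\E e_K\to0$. Every weak limit point of $\E e_K$ therefore lies in $\mathcal N\cap\mathcal N^\perp=\{0\}$. So $F^\top\E e_K\to0$ pointwise, and also in $L_2(P)$ by bounded convergence. The variance of $\widehat h$ at each point is at most $C/L^2$, which completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:q}}
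Suppress the index $K+1$. The fixed point satisfies
\[
\x^*=-(\widetilde B^\top\widetilde B+\rho^2)^{-1}\widetilde B^\top v,\qquad
\Omega^{1/2}(\vartheta_0-\y^*)=Q_{K+1}^0v .
\]
By \eqref{eq:source} and \eqref{eq:Qv}, $\rho\|\x^*\|+\|\y^*-\vartheta_0\|\le C\rho^\beta$. In particular, $\|\z^*\|\le C$. Since $K\asymp\log N$, the first bound in \eqref{eq:avg} is smaller than any fixed power of $1/N$. Hence
\begin{equation}\label{eq:qmean}
\|\Omega^{1/2}(\vartheta_0-\E\widehat\vartheta)-Q_{K+1}^0v\|\le C\lambda^\beta .
\end{equation}

To discount the early iterates, let $\kappa_t=1+N\{1-\eta/(2M)\}^t$. Summing a geometric series, and using $\eta m\asymp\log^2N$, gives
\[
\eta\sum_{i\le t}\|S\|^{2(t-i)}\kappa_{i-1}\le C\kappa_t,\qquad
\|S\|^{2(m-i)_+}\kappa_{i-1}\le2 .
\]
Define
\[
p=\max_t p_t/\kappa_t,\quad \psi=\max_t\psi_t/\kappa_t,\quad
\pi=\eta p,\quad \tau=\eta\rho^{-2}+\eta(\rho^{-2}+k)\psi .
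\]
By Lemma~\ref{lem:noise}, the noise term in \eqref{eq:iter} has size $C\kappa_t(\pi,\tau)$. By \eqref{eq:J} and \eqref{eq:avg}, $\widehat\vartheta-\E\widehat\vartheta$ has size $C(\pi,\tau)$. Moreover, $\|S^t\z^*\|^2\le C\kappa_t/N\le C\kappa_t\rho^{2\beta}$. Thus \eqref{eq:iter} implies
\[
\rho^2p\le C(\rho^{2\beta}+\pi+\tau),\qquad \psi\le C(\rho^{2\beta}+k\pi+\tau).
\]

Write $\bar u=u+ku^2$. Multiply the first inequality by $\eta/\rho^2\le Cu$ and absorb the term in $\pi$. This gives $\pi\le\ell u^2+Cu\tau$. The second inequality then gives $\psi\le\ell\bar u+C(\bar u/u)\tau$. Since $\eta(\rho^{-2}+k)\le\ell\bar u$, we obtain
\[
\tau\le Cu+\ell\,(\bar u^2/u)(u+\tau).
\]
By \eqref{eq:rates}, $\bar u^2/u\le2(u+k^2u^3)\ll1$. Therefore $\tau\le Cu$ and $\pi\le\ell u^2$. It follows that $\|\Cov\widehat\vartheta\|\le Cu$ and $\tr\Cov\widehat\vartheta\le\ell\bar u$. Finally, \eqref{eq:Qv} and \eqref{eq:qmean} bound the squared bias by $C\rho^{2\beta}\le\ell u$.\qed

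\medskip
Combining this proposition with \eqref{eq:rates} gives
\begin{equation}\label{eq:qsmall}
\E\|\widehat\vartheta-\vartheta_0\|^2\ll\min(\delta_N,k^{-1/2}).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:R}}
Define $v_{K+1}=\Omega^{1/2}(\vartheta_0-\E\widehat\vartheta)$ and $v_r=Q_r^\top v_{r+1}$. Let $v_r^0=Q_r^0\cdots Q_{K+1}^0v$. The factors commute and are contractions, so \eqref{eq:Qv} gives $\|v_r^0\|\le C\rho_r^\beta$. By \eqref{eq:stage},
\[
\|v_r-v_r^0\|\le(1+\varepsilon_r)\|v_{r+1}-v_{r+1}^0\|+C\varepsilon_r\rho_{r+1}^\beta .
\]
Start from \eqref{eq:qmean} and use $\sum_r2^r\varepsilon_r\le C$. This gives $\|v_r-v_r^0\|\le C\lambda^\beta$, and hence $\|v_r\|\le C\rho_r^\beta$.

Iterating \eqref{eq:stage}, we can write $R=R_0+\sum_{r=1}^KR_r+R_*$, where
\[
R_0=v_2^\top\widetilde BV_1e_0,\qquad R_r=v_{r+1}^\top\widetilde B\xi_r,\qquad
R_*=-(\widehat\vartheta-\E\widehat\vartheta)^\top Be_K .
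\]
The term $R_0$ is deterministic, with $|R_0|\le C\lambda^{1+\beta}$. The terms $R_1,\ldots,R_K$ are martingale differences, with $\E R_r^2\le C\rho_r^{2\beta}\gamma_r$.

\emph{The second moment.} We have $NR_0^2\le CL^2\delta_N^2\ll\delta_N$. By \eqref{eq:steps} and \eqref{eq:gamma},
\[
N\sum_{r=1}^K\E R_r^2\le\ell\{u(1+k^2/N)+(k/N)\lambda^{2\beta-2}\}\ll\delta_N .
\]
The last step uses $1+k^2/N\ll\sqrt k$ and $(k/N)\lambda^{2\beta-2}=N\lambda^{2+2\beta}/L^2\le C\delta_N^2$.

By independence, $\E R_*^2=\tr\{\Cov(\widehat\vartheta)\,\E(Be_Ke_K^\top B^\top)\}$. Use the two parts of the size bound \eqref{eq:weak}, followed by \eqref{eq:sums}, Proposition~\ref{prop:q} and \eqref{eq:qsmall}:
\[
N\E R_*^2\le\ell\tr\Cov\widehat\vartheta+CN\lambda^2\|\Cov\widehat\vartheta\|
\le C\delta_N+CL\sqrt k\,u\le CL\delta_N .
\]
Since $n\le2LN$, the first assertion follows.

\emph{The signed mean.} Standard deviation is a seminorm, so
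\[
|\omega(\theta,\vartheta)-\omega(\theta',\vartheta')|\le C\|H_{\theta,\vartheta}-H_{\theta',\vartheta'}\|_{L_2(P)} .
\]
At a fixed value of a new observation, $\E(Y-F^\top\widehat\theta)^2\le C$ by Proposition~\ref{prop:h}. Independence of the two fits therefore gives
\begin{equation}\label{eq:swap}
\E\|H_{\widehat\theta,\widehat\vartheta}-H_{\widehat\theta,\vartheta_0}\|_{L_2(P)}^2
\le C\E\|\widehat\vartheta-\vartheta_0\|^2\le C\delta_N .
\end{equation}
By Cauchy--Schwarz and the first assertion, replacing $\omega(\widehat\theta,\widehat\vartheta)$ by $\omega(\widehat\theta,\vartheta_0)$ changes $\sqrt n\,\E(R\omega)$ by at most $CL\delta_N$. After this replacement, $R_*$ contributes zero to $\E(R\omega)$ by independence, and $R_0$ contributes at most $C\lambda^{1+\beta}$.

For the remaining terms, let $\theta^{(r)}$ be the conditional mean of $\widehat\theta$ given blocks $1,\ldots,r-1$. Then $\E\{R_r\,\omega(\theta^{(r)},\vartheta_0)\}=0$. By \eqref{eq:stage}, $\widehat\theta-\theta^{(r)}=\sum_{i\ge r}V_K\cdots V_{i+1}\xi_i$. Since $q_0$ and $\|F\|$ are bounded,
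\[
\E\{\omega(\widehat\theta,\vartheta_0)-\omega(\theta^{(r)},\vartheta_0)\}^2\le C\sum_{i\ge r}\gamma_i/\rho_i^2 .
\]
Two applications of Cauchy--Schwarz, followed by \eqref{eq:sums}, give
\[
\sum_{r=1}^K|\E\{R_r\,\omega(\widehat\theta,\vartheta_0)\}|
\le C\sum_r\rho_r^{\beta-1}\gamma_r^{1/2}\Bigl(\sum_{i\ge r}4^{r-i}\gamma_i\Bigr)^{1/2}
\le C\lambda^{\beta-1}\sum_r\gamma_r\le C\lambda^{1+\beta}.
\]
Finally, $\sqrt n\,\lambda^{1+\beta}\le CL^{3/2}\delta_N$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
We use the theorem of Bentkus and G\"otze (1996). For $m$ independent and identically distributed variables with mean zero, variance $\sigma^2>0$ and third absolute moment $\mu_3$, Student's statistic is within $C\mu_3/(\sigma^3\sqrt m)$ of the standard normal in Kolmogorov distance. The constant $C$ is absolute.

\begin{lemma}\label{lem:student}
Let $H_1,\ldots,H_m$ be independent and identically distributed, with $|H_i|\le b$, mean $\mu+R$ and variance $\sigma^2>0$. Let $\bar H$ and $\widehat\sigma^2$ be their empirical mean and variance, and put $\nu=\sqrt mR/\sigma$. With any convention when $\widehat\sigma=0$,
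\[
\sup_t\bigl|P\{\sqrt m(\bar H-\mu)/\widehat\sigma\le t\}-\Phi(t-\nu)\bigr|
\le C\{b/(\sigma\sqrt m)+\nu^2\}.
\]
\end{lemma}
\begin{proof}
Put $\epsilon=b/(\sigma\sqrt m)$. We may assume that $\epsilon\le1$. The statistic equals $t_0+\nu+\nu(\sigma/\widehat\sigma-1)$, where $t_0$ is the centered Student statistic. The Kolmogorov distance of $t_0$ from the standard normal is at most $C\epsilon$.

The fourth central moment of $H_i$ is at most $4b^2\sigma^2$, so $\E(\widehat\sigma^2/\sigma^2-1)^2\le C\epsilon^2$. Separating the event $\widehat\sigma^2<\sigma^2/2$ and applying Chebyshev's inequality gives, for $x>0$,
\[
P\{|\nu(\sigma/\widehat\sigma-1)|>x\}\le C\epsilon^2+C\nu^2\epsilon^2/x^2 .
\]
The required distance is thus at most $C(\epsilon+x+\nu^2\epsilon^2/x^2)$. Take $x=\epsilon+\nu^2$.
\end{proof}

We now prove part (i). Write $H=H_{\widehat\theta,\widehat\vartheta}$. Assumption~\ref{as:y} gives $\sigma^2(\theta,\vartheta)\ge\E(G^\top\vartheta)^2/M$. Since $\HH$ contains the constants, $\|q_0\|_a\ge\E(I_aq_0)=1$. Markov's inequality and \eqref{eq:qsmall} therefore give
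\[
P\{\sigma(\widehat\theta,\widehat\vartheta)<\sigma_0\}\le C\delta_N .
\]
Next, $\|H\|_{L_\infty(P)}\le C(1+\|\widehat\theta\|)(1+\sqrt k\,\|\widehat\vartheta-\vartheta_0\|)$. Independence, Proposition~\ref{prop:h} and \eqref{eq:qsmall} give $\E\|H\|_{L_\infty(P)}^2\le Ck$.

Put $\nu=\sqrt{n-N}\,R\,\omega(\widehat\theta,\widehat\vartheta)$. Apply Lemma~\ref{lem:student} conditionally on the reserved observations, on the event $\sigma(\widehat\theta,\widehat\vartheta)\ge\sigma_0$. For every $t$,
\[
\bigl|P\{(\widehat\mu_a-\mu_a)/\se\le t\}-\E\Phi(t-\nu)\bigr|\le C(\delta_N+\sqrt{k/n}+\E\nu^2).
\]
Taylor's theorem gives $|\E\Phi(t-\nu)-\Phi(t)|\le|\E\nu|+\E\nu^2$. By \eqref{eq:rates}, $\sqrt{k/n}\le\sqrt k\,u\le C\delta_N$. Lemma~\ref{lem:R} now yields
\[
\Delta_n\le CL^2\delta_N\le CL^3\delta_n .
\]
Proposition~\ref{prop:h} and \eqref{eq:swap} give $\E\widehat\sigma^2\le\E H^2\le C$. This completes part (i).

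For part (ii), Proposition~\ref{prop:h} and \eqref{eq:swap} give $\E\|H-\mu_a-\phi\|_{L_2(P)}^2\to0$. Lemma~\ref{lem:R} gives $\sqrt nR=o_p(1)$. By the conditional Chebyshev inequality, $\widehat\mu_a-\mu_a$ differs by $o_p(n^{-1/2})$ from the average of $\phi$ over the remaining observations. Since $N/n\to0$, that average differs from the full-sample average by $o_p(n^{-1/2})$. The same $L_2$ convergence and the law of large numbers give $\widehat\sigma^2\to\E(\phi^2)$ in probability.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\emph{The laws.} In this proof, let $k\asymp n^{2\beta/(4s+\beta)}$ be the $(d+1)$st power of an integer. Put $\lambda^2=c_0\sqrt k/n$, where $c_0\in(0,1]$ will be chosen below. Constants $C$ do not depend on $c_0$.

Divide $[0,1]^{d+1}$ into $k$ equal cubes. Choose a smooth function $\varphi(z,x)=\varphi_1(z)\varphi_2(x)$ supported on the unit cube, with $\int\varphi_1=0$, $\int\varphi^2=1$ and $\varphi_2>0$ in the interior. Let $\varphi^{(j)}$ be its copy on the $j$th cube, with the same height. For signs $\epsilon_1,\ldots,\epsilon_k$, put
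\[
f=\lambda\sum_j\epsilon_j\varphi^{(j)},\qquad v(x)=\int f(z,x)^2\,dz .
\]
Then $\int f\,dz=0$. The function $v$ does not depend on the signs, and it satisfies $v\le C\lambda^2$ and $\int v=\lambda^2$. For two further signs $b,\varkappa$, put
\[
\widetilde f=2\varkappa\lambda^{\beta-1}v(x)+(z-1/2)/8 .
\]

Some function of $w$ in $\HH$ takes the values $1$ and $-1$. Support $W$ on two corresponding points, and identify $W$ with this function. Let $(Z,X)$ be uniform, and let $A$ be an independent fair coin. Given these variables, let $U\in\{-1,1\}$ have mean $4f$ if $A=a$, and mean $4\widetilde f$ otherwise. This is possible for large $n$. Given $(U,Z,A,X)$, let $(W,Y(a))\in\{-1,1\}^2$ have mass function
\[
\tfrac14\{1+U(w+by)/4\}.
\]
Let $Y(1-a)$ be an independent fair sign, and set $Y=Y(A)$.

Latent unconfoundedness and positivity hold by construction. Completeness holds because $U$ is binary and both $f$ and $\widetilde f$ are nonconstant in $z$ for almost every $x$. Relative to the uniform law, $O$ has density
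\begin{equation}\label{eq:density}
1+f\,(W+bY)\quad\text{on }\{A=a\},\qquad 1+\widetilde f\,W\quad\text{on }\{A\ne a\}.
\end{equation}

\emph{Membership in $\PP$.} Assumption~\ref{as:y} holds since $f\to0$ uniformly. We have $TW=f$ and $\E(Y\mid Z,A=a,X)=bf$, so $bW$ is an outcome bridge. The function $q_0=2+2\varkappa\lambda^{\beta-1}f$ is a treatment bridge, because
\[
\E(I_aq_0\mid X)=1,\qquad \E(I_aq_0W\mid X)=\varkappa\lambda^{\beta-1}v(X)=\E(W\mid X).
\]
In Assumption~\ref{as:q}, take $g_\rho=2+2\varkappa\lambda^{\beta-1}W$ if $\rho\le\lambda$, and $g_\rho=2$ otherwise.

The H\"older norm of $q_0$ of order $\alpha=s(d+1)$ is at most $C(1+\lambda^\beta k^s)\le C$. Its wavelet coefficients at resolution $i$ are therefore at most $C2^{-i\{\alpha+(d+1)/2\}}$ in absolute value. This gives the tail bound in Assumption~\ref{as:s}, and the Gram matrices there equal $\Id/2$. All these laws thus belong to $\PP$ when $M$ is large enough. Their targets are
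\[
\mu_a=b\varkappa\lambda^{1+\beta}.
\]
Put $\Lambda=\sqrt n\,\lambda^{1+\beta}\asymp c_0^{(1+\beta)/2}\delta_n$, and take $c_0$ small enough that $\Lambda\le M'$.

\emph{A mixed difference.} Let $\bar P_{b,\varkappa}$ be the law of the sample, averaged over independent fair signs $\epsilon_j$. Condition on the treatment indicators, whose law is the same throughout. By \eqref{eq:density}, $\bar P_{b,\varkappa}$ is then a product $P^{(1)}_b\otimes P^{(2)}_\varkappa$. The first factor governs the $n_a$ observations with $A=a$, and the second governs the others.

Let $f'$ be an independent copy of $f$. The chi-squared divergence of $P^{(1)}_b$ from the uniform law is
\[
\E\Bigl(1+2\int ff'\Bigr)^{n_a}-1\le\{\cosh(2n\lambda^2/k)\}^k-1\le e^{2c_0^2}-1 .
\]
Hence $\|P^{(1)}_1-P^{(1)}_{-1}\|_1\le Cc_0$. In the other arm, the two one-observation densities are bounded below and differ by at most $C\lambda^{1+\beta}$. Subadditivity of squared Hellinger distance gives $\|P^{(2)}_1-P^{(2)}_{-1}\|_1\le C\Lambda$. Multiplying these bounds and averaging over the treatment indicators yields
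\begin{equation}\label{eq:mixed}
\Bigl\|\sum_{b,\varkappa}b\varkappa\,\bar P_{b,\varkappa}\Bigr\|_1\le Cc_0\Lambda .
\end{equation}

\emph{Conclusion.} We may assume that $\Delta_n\le1/10$. Under any one of the constructed laws, write $t=(\widehat\mu-\mu_a)/\se$. Integration by parts gives $|\E\Phi(t)-1/2|\le\Delta_n$. By \eqref{eq:length}, the event $\{|t|\le2,\ \se\le M'n^{-1/2}\}$ has probability at least $1/4$. The variable
\[
b\varkappa\{\Phi(\widehat\mu/\se)-\Phi(t)\}=b\varkappa\{\Phi(t+\mu_a/\se)-\Phi(t)\}
\]
is always nonnegative, and it is at least $\Phi'(3)\Lambda/M'$ on that event. Take expectations, average over the $\epsilon_j$, and sum over $b$ and $\varkappa$. The constants $1/2$ cancel, leaving
\[
\sum_{b,\varkappa}b\varkappa\int\Phi(\widehat\mu/\se)\,d\bar P_{b,\varkappa}\ge\Phi'(3)\Lambda/M'-4\Delta_n .
\]
The integrand is a statistic with values in $[0,1]$, so \eqref{eq:mixed} bounds the left side by $Cc_0\Lambda$. Choose $c_0$ so that $Cc_0\le\Phi'(3)/(2M')$. Then $\Delta_n\ge\Phi'(3)\Lambda/(8M')\ge c\,\delta_n$.\qed

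\end{document}
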